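# Domination among Bayes estimators under power priors for a class of spherically symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\in\mathbb R^p$ have density $f(\|x-\theta\|^2)$ and covariance matrix $\sigma^2I_p$, and let $F(t)=\frac12\int_t^\infty f(u)\,du$. For $0\le k\le p/2-1$, let $\delta_k$ be the generalized Bayes estimator of $\theta$ under quadratic loss and the prior $\|\theta\|^{-2k}$. For a wide class of densities with $F/f$ nonincreasing, Fourdrinier, Mezoued and Strawderman [8] found an interval of exponents $k$ for which $\delta_k$ is minimax. We ask how these estimators compare with one another.

For $p\ge4$ and every $f$ with $F/f$ nonincreasing, we prove that the risk of $\delta_k$ at each $\theta$ is strictly decreasing in $k$ up to $\max\{(p-2)/6,\ p/2-2p^{2/3}\}$. For $k\le p/2-\sqrt{p-1}$, $\delta_k$ is dominated both by the harmonic prior estimator and by the James–Stein estimator with constant $(p-2)\sigma^2$. Both ranges contain the interval of [8]. Within this class of densities, the harmonic prior estimator dominates that James–Stein estimator only for the normal law.

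In the normal case, $\delta_l$ dominates $\delta_k$ when $k<l\le p/2-1$ and $k+l\le p-4$, and the James–Stein estimator dominates $\delta_k$ when $k\le p/2-3$. Neither of the constants 4 and 3 can be lowered uniformly in $p$.

**AMS 2000 subject classifications:** Primary 62C10, 62C15; secondary 62C20.

**Keywords and phrases:** Bayes estimators, domination, power priors, harmonic prior, James–Stein estimator, spherically symmetric distributions, log-concavity.

## Contents

1. Introduction
2. A comparison theorem
3. Generalized Bayes estimators
4. Domination among Bayes estimators
5. The normal case
6. Examples of sampling densities
7. Concluding remarks

Appendix

## 1. Introduction

Our setting is that of Fourdrinier, Mezoued and Strawderman [8]. A random vector $X$ in $\mathbb R^p$, $p\ge3$, has density
$$f(\|x-\theta\|^2),\tag{1.1}$$
where $f$ is known and $\theta$ is not. The risk of an estimator $\delta$ is $\mathcal R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Put
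$$n=\frac p2-1,\qquad \sigma^2=\frac1pE_0\|X\|^2,\qquad F(t)=\frac12\int_t^\infty f(u)\,du .$$
For $0\le k\le n$, let $\delta_k$ be the posterior mean under the prior $\|\theta\|^{-2k}$. This family runs from $\delta_0(X)=X$ to the estimator $\delta_n$ for Stein's harmonic prior. We also consider the James–Stein estimator [11]
$$\delta^{JS}(X)=\Big(1-\frac{(p-2)\sigma^2}{\|X\|^2}\Big)X .\tag{1.2}$$

The basic hypothesis of [8] is

**(H)** the ratio $F(t)/f(t)$ is nonincreasing on $\{F>0\}$.

Equivalently, $F$ is log-concave. Then $F$ is bounded and decays at least exponentially, and $f$ is bounded near $0$. Under (H), unimodality, and smoothness and moment conditions, it is proved in [8], by a modification of the method of Brandwein and Strawderman [2], that $\delta_k$ is minimax for $k$ in an interval $(0,k_{\max}]$. One always has $k_{\max}\le(\sqrt{p-3}-1)/2$. Minimaxity under normality is due to Stein [18]. Results for the Berger class [1], where $F/f$ is bounded away from $0$, are in [7] and [9]. Maruyama and Takemura [15] give conditions for $\delta_n$ to be minimax and admissible.

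The minimaxity results compare each $\delta_k$ with $X$, and they leave the statistician with an interval of exponents. Is a larger exponent better at every $\theta$? Does any of these Bayes estimators do as well as (1.2)?

Two relevant facts are known in the normal case. First, $\delta_k$ is inadmissible for $k<n$, by Brown [4]. The improvement obtained from the differential equation argument of [5] is itself inadmissible, and Maruyama and Strawderman [14, Remark 2.1] point out that admissible improvements on generalized Bayes estimators are generally hard to find. Second, Kubokawa [12] showed that $\delta_n$ dominates $\delta^{JS}$; see [16] for recent work in that direction. We know of no earlier result, even under normality, that orders two estimators $\delta_k$ and $\delta_l$ with $0<k<l$.

We assume only (H) and $p\ge4$, and show that the risk of $\delta_k$ at every $\theta$ is strictly decreasing in $k$ on $[0,K_p]$, and that both $\delta_n$ and $\delta^{JS}$ dominate $\delta_k$ for $k\le L_p$, where
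$$K_p=\max\Big\{\frac{p-2}6,\ \frac p2-2p^{2/3}\Big\},\qquad L_p=\frac p2-\sqrt{p-1}.\tag{1.3}$$
As $p\to\infty$, both ranges fill a proportion of $[0,n]$ that tends to one. In particular, the estimators of [8] are totally ordered by domination, all of them are worse than (1.2), and a single admissible estimator improves on all of them. The ordering cannot be extended to the whole of $[0,n]$: under normality it fails near $n$ in every dimension.

Section 2 gives a general comparison of two shrinkage estimators under (H). Section 3 represents $\delta_k$ through a one-dimensional distribution and describes its dependence on $k$. The main results are in Section 4, where we also show that Kubokawa's theorem characterizes the normal law among the densities satisfying (H). Section 5 finds the best dimension-free constants under normality. Section 6 contains examples, including one which shows that (H) cannot simply be dropped, and Section 7 concludes. The proofs of the technical results are in the appendix.

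## 2. A comparison theorem

All our estimators are scale equivariant, so **we take $\sigma^2=1$**, except in Section 6. We drop the subscript from $E_\theta$ and write
$$Z=X-\theta,\qquad S=\|Z\|^2,\qquad W=\|X\|^2,\qquad \zeta=Z\cdot X .$$
The density of $S$ is proportional to $s^nf(s)$, and $E\zeta=ES=p$. The estimator $\delta^\phi(X)=(1-\phi(W)/W)X$ has risk
$$\mathcal R(\theta,\delta^\phi)=p+E\Big[\frac{\phi^2(W)-2\phi(W)\zeta}{W}\Big].\tag{2.1}$$

Since $\sigma^2=1$, $F(\|z\|^2)$ is a probability density. Let $P^*$ and $E^*$ refer to the model in which $Z$ has that density. We use two standard facts (see [9, 10]). For a Lipschitz vector field $g$,
$$E[Z\cdot g(X)]=E^*[\operatorname{div}g(X)].\tag{2.2}$$
Under (H), for a nonnegative superharmonic function $H$,
$$E^*H(X)\ge EH(X).\tag{2.3}$$
Inequality (2.3) holds because the sphere means of $H$ decrease with the radius, and $S$ is stochastically smaller under $P^*$.

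A comparison with $X$ needs only a lower bound for the cross term in (2.1). To compare two shrinkage estimators we need bounds in both directions.

**Theorem 2.1.** *Assume (H) and $p\ge4$.*

(i) *If $b\ge0$ is bounded and nonincreasing, then $E[b(W)\zeta]\le p\,E[b(W)]$.*

(ii) *If $\phi\ge0$ is bounded and nondecreasing, then $E[\phi(W)\zeta/W]\ge(p-2)\,E[\phi(W)/W]$.*

*Proof.* (i) Constant functions give equality, so it suffices to show that, for $c>0$,
$$E[\zeta-p;\,W\le c]\le0.\tag{2.4}$$
Let $\lambda=\|\theta\|^2$ and $q(s)=P(W\le c\mid S=s)$. Note that $\zeta=(W+S-\lambda)/2$.

Suppose $c\ge\lambda$. The ball $\{\|x\|^2\le c\}$ is convex and contains $\theta$, so $q$ is nonincreasing. Given $S$, the variable $\zeta$ is increasing in $W$ and has mean $S$. Two applications of the covariance inequality give
$$E[\zeta-p;\,W\le c]\le E[(S-p)\,q(S)]\le0 .$$

Suppose $c<\lambda$, and let $s_0=\lambda-c$. We have $W\le c$ exactly when the cosine of the angle between $Z$ and $-\theta$ is at least $(S+s_0)/(2\sqrt{\lambda S})$. Hence $q$ is nonincreasing on $[s_0,\infty)$. On $\{W\le c\}$ we also have $\zeta\le(S-s_0)/2$. Therefore
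$$E[\zeta-p;\,W\le c]\le E\Big[\Big(\frac{S-s_0}2-p\Big)q(S);\,S>s_0\Big].$$
The right side is nonpositive, by the covariance inequality given $S>s_0$ and the bound $E[S-s_0\mid S>s_0]\le p$ of (A.2). This proves (2.4).

(ii) It suffices to treat $\phi=\mathbf 1_{(c,\infty)}$, constants being obtained as $c\to0$. For smooth nonincreasing $b$ with bounded support, (2.2) gives
$$E[b(W)\zeta]=E^*[p\,b(W)+2Wb'(W)]\le p\,E^*b(W).$$
In the limit, $E[\zeta;W\le c]\le p\,P^*(W\le c)$. Averaging this bound with (2.4),
$$E[\zeta;\,W\le c]\le(p-2)P(W\le c)+2P^*(W\le c).\tag{2.5}$$

The function $H(x)=\min(\|x\|^{-2},1/c)$ is superharmonic for $p\ge4$, and
$$\operatorname{div}(H(x)x)=(p-2)H(x)+\frac2c\,\mathbf 1_{\{\|x\|^2\le c\}} .$$
By (2.2), (2.5) and (2.3),
$$\begin{aligned}
E[\zeta/W;\,W>c]&=E[H(X)\zeta]-\tfrac1cE[\zeta;\,W\le c]\\
&\ge(p-2)\big\{E^*H(X)-\tfrac1cP(W\le c)\big\}\\
&\ge(p-2)\,E[1/W;\,W>c].\qquad\square
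\end{aligned}$$

**Corollary 2.1.** *Assume (H), $p\ge4$ and $0\le k<l\le n$. Let $\phi^{(2)}$ be nondecreasing with $0<\phi^{(2)}\le2l$. Let $\phi^{(1)}(w)/w$ be bounded and nonincreasing, with $0\le\phi^{(1)}\le(k/l)\phi^{(2)}$. If $k>0$, assume also $\phi^{(1)}<2k$. If*
$$(l-k)(p-2-k-l)\ge2k,\tag{2.6}$$
*then $\mathcal R(\theta,\delta^{\phi^{(2)}})<\mathcal R(\theta,\delta^{\phi^{(1)}})$ for every $\theta$.*

*Proof.* Put $b_i=\phi^{(i)}(W)/W$. By (2.1) and Theorem 2.1, the risk of the estimator based on $\phi^{(1)}$ exceeds that of the other by
$$\begin{aligned}
2E[(b_2-b_1)\zeta]-E[(b_2-b_1)(\phi^{(1)}+\phi^{(2)})]
&\ge2(p-2)Eb_2-2p\,Eb_1-2(k+l)E[b_2-b_1]\\
&=2(p-2-k-l)E[b_2-b_1]-4Eb_1\\
&\ge\frac2l\big\{(l-k)(p-2-k-l)-2k\big\}Eb_2 .
\end{aligned}$$
If $k>0$, the first inequality is strict. If $k=0$, the last expression is positive. $\square$

## 3. Generalized Bayes estimators

Throughout, $\gamma=n-k$. Define
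$$h_\gamma(y)=\int_0^\infty t^\gamma f(y+t)\,dt ,\tag{3.1}$$
so that $h_0=2F$. For $0<k\le n$ and $w>0$, let $P_{k,w}$ be the distribution of a variable $Y$ on $(0,w)$ with density proportional to
$$y^{k-1}(w-y)^\gamma h_\gamma(y).\tag{3.2}$$
For $k<n$, let $Q_{k,w}$ be defined in the same way with $(w-y)^{\gamma-1}$ in place of $(w-y)^\gamma$.

The next lemma extends to all $k$ the formula given by Maruyama and Takemura [15] for $k=n$. Its proof starts from a divergence identity which is equivalent to (3.17) in [8].

**Lemma 3.1.** *Assume (H), or that (1.1) is a finite scale mixture of normals. For $0<k\le n$, we have $\delta_k=\delta^{\phi_k}$, where $\phi_k(w)$ is the mean of $P_{k,w}$.*

We set $\phi_0=0$. For $0<k<n$, let $\eta_k(w)$ be the mean of $Y/(w-Y)$ under $P_{k,w}$. The function $\omega$ of [8] is $2\gamma\eta_k$.

**Lemma 3.2.** *Assume (H) and $0<k\le n$.*

(a) *The function $\phi_k$ is positive and nondecreasing, with limit $2k$ at infinity. If $k<n$, then $\phi_k<2k$. The ratio $\phi_k(w)/w$ is nonincreasing and at most $2k/p$.*

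(b) *For each $w$, $\phi_k(w)/k$ is nondecreasing in $k\in(0,n]$, and $\eta_k(w)/k$ is nondecreasing in $k\in(0,n)$.*

(c) *For each $w$, $\gamma\phi_k(w)/k$ is nonincreasing in $k\in(0,n)$, and $\gamma\eta_k(w)\le k$.*

Part (b) says that the shrinkage grows at least proportionally to the exponent, which is what Corollary 2.1 requires. To compare nearby exponents we need the derivative $v_k=\partial\phi_k/\partial k$. Primes on $\phi_k$ and $v_k$ denote derivatives in $w$.

**Lemma 3.3.** *Assume (H) and $0<k<n$. Then, with $Q=Q_{k,w}$,*
$$\phi_k'(w)=\gamma\,\frac{\operatorname{Var}_QY}{(w-E_QY)^2},\tag{3.3}$$
$$\frac{\phi_k}k\le v_k\le\frac{n\,\phi_k}{k\gamma},\tag{3.4}$$
$$n\,v_k+w\,v_k'\ge\Big(\frac1k-\frac1\gamma\Big)(n\,\phi_k+w\,\phi_k').\tag{3.5}$$
*If moreover $k>1$ and $\gamma>1$, then*
$$v_k'\ge-\Lambda\,\phi_k',\qquad\text{where}\qquad\Lambda=\frac1\gamma+\Big(\frac8{k-1}+\frac{16}{\gamma-1}\Big)^{1/2}.\tag{3.6}$$

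## 4. Domination among Bayes estimators

We can now prove the main result. Recall $K_p$ and $L_p$ from (1.3).

**Theorem 4.1.** *Assume (H) and $p\ge4$. The following inequalities hold at every $\theta$.*

(a) *If $0\le k<l\le n$ and $(l-k)(p-2-k-l)\ge2k$, then $\mathcal R(\theta,\delta_l)<\mathcal R(\theta,\delta_k)$.*

(b) *If $0\le k\le L_p$, then $\mathcal R(\theta,\delta_n)<\mathcal R(\theta,\delta_k)$ and $\mathcal R(\theta,\delta^{JS})<\mathcal R(\theta,\delta_k)$.*

(c) *If $0\le k<l\le K_p$, then $\mathcal R(\theta,\delta_l)<\mathcal R(\theta,\delta_k)$.*

*Proof.* By Lemma 3.2, Corollary 2.1 applies to $\phi^{(1)}=\phi_k$ and $\phi^{(2)}=\phi_l$. This gives (a).

When $l=n$, the corollary also applies to $\phi^{(2)}\equiv2n$, which corresponds to $\delta^{JS}$. For $l=n$, (2.6) reads $\gamma^2\ge2(n-\gamma)$, that is, $(p/2-k)^2\ge p-1$. This gives (b).

In (c), the case $k=0$ is covered by (a). For $0<k<n$, write $\phi=\phi_k(W)$ and $v=v_k(W)$. By (3.4) and Lemma 3.2(a), $v/W$ is bounded, locally uniformly in $k$. We may thus differentiate (2.1):
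$$\frac\partial{\partial k}\mathcal R(\theta,\delta_k)=-2\Big\{E\Big[\frac{v\,\zeta}W\Big]-E\Big[\frac{v\,\phi}W\Big]\Big\}.\tag{4.1}$$
We show that the term in braces is positive for $0<k\le K_p$.

*First range: $0<k\le n/3=(p-2)/6$.* Here $\kappa:=1/k-1/\gamma\ge1/\gamma$. For a differentiable function $u$, the field $u(\|x\|^2)\,x/\|x\|^2$ has divergence $2(nu+wu')/w$ at $w=\|x\|^2$. For $u=v_k-\kappa\phi_k$, this divergence is nonnegative by (3.5), and the field is $O(\|x\|)$ at the origin. Its flux through every sphere centered at $\theta$ is therefore nonnegative. With Theorem 2.1(ii), we obtain
$$E\Big[\frac{v\,\zeta}W\Big]\ge\kappa\,E\Big[\frac{\phi\,\zeta}W\Big]\ge\frac{2n}\gamma\,E\Big[\frac\phi W\Big].$$
On the other hand, $\phi<2k$ and (3.4) give $v\phi<2n\phi/\gamma$. So (4.1) is negative.

*Second range: $n/3\le k\le p/2-2p^{2/3}$.* This range is empty unless $p+1\ge6p^{2/3}$, which forces $p>200$. Then $k>33$ and $\gamma\ge2p^{2/3}-1\ge1.9\,p^{2/3}>64$.

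By (3.6), the function $v_k+\Lambda\phi_k$ is nondecreasing. Apply Theorem 2.1(ii) to this function, and Theorem 2.1(i) to $\phi_k(w)/w$. Using $\phi\le kv$ in the last step,
$$\begin{aligned}
E\Big[\frac{v\,\zeta}W\Big]&\ge2n\,E\Big[\frac{v+\Lambda\phi}W\Big]-p\Lambda\,E\Big[\frac\phi W\Big]\\
&=2n\,E\Big[\frac vW\Big]-2\Lambda\,E\Big[\frac\phi W\Big]\ \ge\ 2(n-k\Lambda)\,E\Big[\frac vW\Big].
\end{aligned}$$
Since $E[v\phi/W]<2k\,E[v/W]$, it suffices to check that $k\Lambda\le\gamma$. We have
$$k^2\Big(\frac8{k-1}+\frac{16}{\gamma-1}\Big)\le\frac{33}{32}\cdot\frac{8k(n+k)}\gamma\le\frac{33}8\cdot\frac{p^2}\gamma,\qquad\frac k\gamma\le\frac p{16\sqrt\gamma}.$$
Hence $k\Lambda\le2.1\,p/\sqrt\gamma$. This is at most $\gamma$, because $\gamma^{3/2}\ge1.9^{3/2}p>2.6\,p$. $\square$

**Remark 4.1.** The case $k=0$ of (a) shows that, for $p\ge4$, all the estimators $\delta_l$ with $0<l\le n$ are minimax under (H). Thus the theorem orders minimax estimators.

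**Corollary 4.1.** *Suppose that $f$ and $k$ satisfy the assumptions of Theorem 4.1 of [8]. Then $k\le\min(K_p,L_p)$. Consequently $\delta_k$ dominates every $\delta_j$ with $0\le j<k$, and it is dominated by $\delta^{JS}$ and by $\delta_n$. The estimator $\delta_n$ is admissible.*

*Proof.* Condition (4.2) of [8] can be written as
$$\frac{F(0)}{f(0)}\{2k^2+(p-2)k\}+\sigma^2\{2k^2-(p-6)k-(p-4)\}\le0 .$$
Under (H), $F(0)/f(0)\ge E[F(S)/f(S)]=\sigma^2$. So $4k^2+4k\le p-4$.

It follows that $6k\le4k^2+4k+2\le p-2$, whence $k\le K_p$. It also follows that $2k\le n-1$, whence $\gamma^2\ge(k+1)^2\ge2k$ and $k\le L_p$.

Finally, $f$ is nonincreasing in [8], so under (H) it is bounded and decays exponentially. Maruyama and Takemura [15] proved that $\delta_n$ is admissible for such densities. Their tail condition is only that $f(r^2)=O(r^{-p-s})$ for some $s>3$. $\square$

It remains to compare the two dominating estimators. The proof below uses Kubokawa's integral expression of a risk difference [13].

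**Theorem 4.2.** *Assume (H), $p\ge3$ and $0\le k\le n$. Then $\delta_k$ dominates $\delta^{JS}$ if and only if $k=n$ and $X$ is normal. In all other cases, $\mathcal R(0,\delta_k)>\mathcal R(0,\delta^{JS})$.*

*Proof.* The "if" part is the theorem of [12].

At $\theta=0$ we have $W=\zeta=S$ and $\mathcal R(0,\delta_k)=E[(S-\phi_k(S))^2/S]$. By Lemma 3.2, $\phi_k(w)<\phi_n(w)<w$ for $k<n$. So $\mathcal R(0,\delta_k)>\mathcal R(0,\delta_n)$ for $k<n$, and it remains to consider $\delta_n$.

Since $\phi_n$ increases to $2n$, (2.1) and Fubini's theorem give
$$\mathcal R(0,\delta_n)-\mathcal R(0,\delta^{JS})=2\int_0^\infty\phi_n'(w)\,E\Big[1-\frac{\phi_n(w)}S;\,S\le w\Big]dw .$$
The distribution $P_{n,w}$ has density proportional to $y^{n-1}F(y)$ on $(0,w)$. It follows that $\phi_n'(w)>0$ when $F(w)>0$. The expectation in the integrand is a positive multiple of
$$\int_0^w(y-\phi_n(w))\,y^{n-1}f(y)\,dy,$$
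and hence, when $F(w)>0$, of the covariance of $Y$ and $f(Y)/F(Y)$ under $P_{n,w}$.

By (H) this covariance is nonnegative. It is positive unless $f/F$ is almost everywhere constant on $(0,w)$. So the risk difference is positive unless $f/F$ is almost everywhere constant on $\{F>0\}$. In that case $F$, being continuous, is an exponential function on $(0,\infty)$, and $X$ is normal. $\square$

## 5. The normal case

Under normality, the distance from the harmonic exponent that is needed for domination stays bounded as $p$ grows.

**Theorem 5.1.** *Let $X\sim N_p(\theta,I_p)$ with $p\ge3$, and let $0\le k<l\le n$. The following inequalities hold at every $\theta$.*

(a) *If $k+l\le p-2-4l/p$, and in particular if $k+l\le p-4$, then $\mathcal R(\theta,\delta_l)<\mathcal R(\theta,\delta_k)$.*

(b) *If $k\le p/2-3$, then $\mathcal R(\theta,\delta^{JS})<\mathcal R(\theta,\delta_k)$.*

*Proof.* Let $m$ be the marginal density. Then $\nabla m/m=\delta_k-x$, so the identity (A.3) becomes
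$$\operatorname{div}\delta_k+\delta_k\cdot(\delta_k-x)=p-2k.\tag{5.1}$$
Direct computation shows that $\delta^{JS}$ satisfies (5.1) with $k=n$. For any of these estimators, Stein's unbiased estimate of risk [18] is therefore
$$\|\delta-x\|^2+2\operatorname{div}\delta-p=p-4k+\|x\|^2-\|\delta(x)\|^2 .$$

Let $r=\|x\|$ and write $\delta_k(x)=\rho_1(r)\,x/r$. Write the competing estimator as $\rho_2(r)\,x/r$. It is $\delta_l$ in (a), and it is $\delta^{JS}$ in (b), where we set $l=n$. It suffices to show that, for all $r>0$,
$$D(r):=\rho_1^2(r)-\rho_2^2(r)<4(l-k).\tag{5.2}$$
With $z=r-(p-1)/r$, equation (5.1) gives the Riccati equations
$$\rho_1'=p-2k-\rho_1(\rho_1-z),\qquad\rho_2'=p-2l-\rho_2(\rho_2-z).\tag{5.3}$$
Both shrinkage functions are at most $p-2$, so $\rho_2>z$.

Consider a point where $\rho_2\ge0$ and $D=4(l-k)$. There $t:=\rho_1-\rho_2>0$ and $t(\rho_1+\rho_2)=4(l-k)$. Subtracting the equations (5.3) gives $\rho_1'-\rho_2'=-t(\rho_2-z)-t^2/2$. Hence
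$$\tfrac12D'=\rho_1(\rho_1'-\rho_2')+t\rho_2'=t\big\{\rho_2'-\rho_1(\rho_2-z)-\tfrac12t\rho_1\big\}.$$
Now $\rho_1(\rho_2-z)>\rho_2(\rho_2-z)=p-2l-\rho_2'$ and $t\rho_1/2\ge l-k$. Therefore
$$\tfrac12D'<t\,\{2\rho_2'-(p-k-l)\}.\tag{5.4}$$

In case (a), Lemma 3.2(a) gives $\rho_2\ge0$ and
$$\rho_2'=1+\phi_l(r^2)/r^2-2\phi_l'(r^2)\le1+2l/p .$$
So $D'<0$ at any point where $D=4(l-k)$. As $D(0+)=0$, there can be no first such point, and (5.2) follows.

In case (b), $\gamma\ge2$. The Jacobian of $\delta_k$ is a posterior covariance matrix, so $\rho_1'\ge0$. For $r^2\le p-2$ we have $z<0$, and (5.3) gives
$$D\le\rho_1^2\le p-2k=2\gamma+2<4\gamma=4(l-k).$$
For $r^2\ge p-2$ we have $\rho_2\ge0$ and $\rho_2'=1+(p-2)/r^2\le2$, while $p-k-l=\gamma+2\ge4$. So (5.4) again excludes a first point of contact. $\square$

Thus the normal risk is strictly decreasing in $k$ on $[0,p/2-2]$. The next theorem, proved in Appendix A.5, shows that the constants cannot be improved.

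**Theorem 5.2.** *Let $X\sim N_p(\theta,I_p)$.*

(a) *Fix $\gamma_1>\gamma_2\ge0$ with $\gamma_1+\gamma_2<2$. For all large $p$, $\delta_{n-\gamma_2}$ does not dominate $\delta_{n-\gamma_1}$.*

(b) *Fix $0<\gamma<2$. For all large $p$, $\delta^{JS}$ does not dominate $\delta_{n-\gamma}$.*

(c) *Fix $p\ge3$. For all $k<n$ close enough to $n$, $\delta_n$ does not dominate $\delta_k$.*

Parts (a) and (b) cover exactly the fixed offsets from $n$ that violate $k+l\le p-4$ and $k\le p/2-3$, apart from $k=n$ in (b), which is settled by Theorem 4.2.

## 6. Examples of sampling densities

**Example 1.** The three families treated in [8] satisfy (H). They are

- $f(t)\propto(1-t/R^2)_+^{A-1}$ with $A\ge1$;
- $f(t)\propto\exp(-\alpha t^\beta)$ with $\alpha>0$ and $\beta\ge1$;
- $f(t)\propto\exp(-\alpha\,t\,g(t))$ with $\alpha>0$ and $g$ nondecreasing, convex and unbounded.

As we do not need unimodality, the first family is also covered for $0<A<1$. Table 1 compares the ranges of exponents. Its first row is an upper bound, over all $f$, for the value $k_{\max}$ of [8].

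**Table 1.** *Ranges of exponents, rounded down*

| $p$ | 7 | 10 | 15 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $(\sqrt{p-3}-1)/2$ | 0.50 | 0.82 | 1.23 | 1.56 | 4.42 | 15.28 |
| $K_p$ | 0.83 | 1.33 | 2.16 | 3 | 16.33 | 300 |
| $L_p$ | 1.05 | 2 | 3.75 | 5.64 | 40.05 | 468.39 |
| $n$ | 2.5 | 4 | 6.5 | 9 | 49 | 499 |

For the uniform distribution on a ball of radius $R$, the admissible improvement is elementary. With $u=\min(w,R^2)$, Lemma 3.1 gives
$$\phi_n(w)=\frac{p-2}{p+2}\;u\;\frac{(p+2)R^2-pu}{pR^2-(p-2)u}.$$
For $p\ge4$, this estimator dominates every $\delta_k$ with $k\le L_p$. By Theorem 4.2, its risk at the origin exceeds that of $\delta^{JS}$.

**Example 2.** Without (H), the ordering can fail at bounded exponents, however large $p$ is. Let $Z$ have the distribution $\frac12N_p(0,I_p)+\frac12N_p(0,\varepsilon I_p)$, for which $F/f$ is nondecreasing.

Here $y^{k-1}h_\gamma(y)$ is proportional to the density of a variable $Y_0$ distributed as the equal mixture of $\chi^2_{2k}$ and $\varepsilon\chi^2_{2k}$. Fix $k$ and let $p\to\infty$. By Lemma 3.1, $\phi_k\le EY_0$ and, locally uniformly in $t>0$,
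$$\phi_k(pt)\to\Phi_k(t)=\frac{E[Y_0e^{-Y_0/(2t)}]}{E[e^{-Y_0/(2t)}]}=2k\,\frac{(1+1/t)^{-k-1}+\varepsilon(1+\varepsilon/t)^{-k-1}}{(1+1/t)^{-k}+(1+\varepsilon/t)^{-k}}.$$
At $\theta=0$, $W/p$ converges in law to $1$ or $\varepsilon$ with equal probabilities. Hence
$$\mathcal R(0,\delta_0)-\mathcal R(0,\delta_k)=2E\phi_k(W)-E[\phi_k^2(W)/W]\to\Phi_k(1)+\Phi_k(\varepsilon).$$
As $\varepsilon\to0$, this limit tends to $k/(1+2^k)$, which equals $2/5$ for $k=2$ and $1/3$ for $k=3$. So, for a small fixed $\varepsilon$ and all large $p$, $\delta_3$ does not dominate $\delta_2$.

## 7. Concluding remarks

When $F/f$ is nonincreasing and $p\ge4$, the Bayes estimators under power priors are ordered by their exponent on $[0,K_p]$. For exponents up to $L_p$, they are dominated by the harmonic prior estimator and by the James–Stein estimator. The proofs rest on the two bounds of Theorem 2.1 and on the monotonicity of $\phi_k/k$.

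We do not claim that $K_p$ and $L_p$ are optimal. By Theorem 5.2, a range valid for the whole class cannot exceed $p/2-2+o(1)$ for the ordering, or $p/2-3+o(1)$ for domination by $\delta^{JS}$. We do not know whether ranges of the form $p/2-C$, with an absolute constant $C$, hold under (H) alone. Theorem 4.1 also leaves open the nonnormal case with $p=3$, where $\|x\|^{-2}$ is not superharmonic.

## Appendix

### A.1. Fractional integrals of log-concave functions

For $d>0$, put $I^dG(y)=\int_0^\infty t^{d-1}G(y+t)\,dt$.

**Lemma A.1.** *Let $G\ge0$ be nonincreasing, log-concave and integrable on $(0,\infty)$. Then $I^dG$ is nonincreasing and log-concave. On $\{G>0\}$, the ratio $I^dG/G$ is nonincreasing, and the distribution with density $t\mapsto t^{d-1}G(y+t)/I^dG(y)$ is stochastically nonincreasing in $y$.*

*Proof.* For $d\ge1$, the integrand is log-concave in $(y,t)$. For $d<1$, write $I^dG(y)=d^{-1}\int_0^\infty G(y+u^{1/d})\,du$. This integrand is log-concave in $(y,u)$, since $G$ is nonincreasing. In both cases $I^dG$ is log-concave by Prékopa's theorem [17], and it is clearly nonincreasing.

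The other statements follow from the fact that $G(y+t)/G(y)$ is nonincreasing in $y$ for each $t\geq 0$. $\square$

By Fubini's theorem, $h_{\gamma+d}$ is a constant multiple of $I^dh_\gamma$, and $h_0=2F$. So, under (H), for $\gamma\ge0$ and $d>0$,
$$h_\gamma\text{ is bounded, nonincreasing and log-concave, and }h_{\gamma+d}/h_\gamma\text{ is nonincreasing.}\tag{A.1}$$

Given $S>s$, the variable $S-s$ has density proportional to $(s+t)^nf(s+t)$. Multiplying this density by the increasing function $(t/(s+t))^n$ increases its mean. Hence
$$E[S-s\mid S>s]\le\frac{h_{n+1}(s)}{h_n(s)}\le\frac{h_{n+1}(0)}{h_n(0)}=ES=p.\tag{A.2}$$

### A.2. Proof of Lemma 3.1

Let $w=\|x\|^2$. For $s<w$, the mean of $\|x-z\|^{-2k}$ over the sphere $\|z\|^2=s$ is given by the classical formula $w^{-k}\,{}_2F_1(k,-\gamma;n+1;s/w)$. By Euler's integral, this equals
$$\frac{(ws)^{-n}}{B(k,\gamma+1)}\int_0^{\min(s,w)}y^{k-1}(s-y)^\gamma(w-y)^\gamma\,dy .$$
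Both the sphere mean and this expression are symmetric in $(s,w)$, so they also agree for $s>w$. Put
$$J_j(w)=\int_0^wy^{k-1}(w-y)^{\gamma+j}h_\gamma(y)\,dy .$$
Integrating against the density of $S$ shows that the marginal density is $m=Cw^{-n}J_0(w)$, where $C$ does not depend on $w$.

The field $m\delta_k$ is the convolution of the sampling density with $\theta\|\theta\|^{-2k}$, whose divergence is $(p-2k)\|\theta\|^{-2k}$. So, in the sense of distributions,
$$\operatorname{div}(m\,\delta_k)=(p-2k)\,m.\tag{A.3}$$
By symmetry, $\delta_k(x)=\psi(w)\,x/w$ for some function $\psi$. Integrate (A.3) over the ball of radius $\sqrt w$, and use $p-2k=2(\gamma+1)$. For almost every $w$,
$$J_0(w)\,\psi(w)=(\gamma+1)\int_0^wJ_0(t)\,dt=J_1(w).$$
Thus $\phi_k=w-\psi=w-J_1/J_0$, which is the mean of $P_{k,w}$. $\square$

### A.3. Proof of Lemma 3.2

(a) The density proportional to $y^{k-1}h_\gamma(y)$ on $(0,\infty)$ has mean
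$$\frac{B(k+1,\gamma+1)\,h_{n+1}(0)}{B(k,\gamma+1)\,h_n(0)}=\frac k{n+1}\,ES=2k .$$
We obtain $P_{k,w}$ from it by the weight $(1-y/w)^\gamma\mathbf 1_{\{y<w\}}$. This weight has increasing likelihood ratio in $w$, and it tends to $1$ as $w\to\infty$. When $\gamma>0$, it is strictly decreasing on $(0,w)$. This proves the statements about $\phi_k$.

The variable $Y/w$ has density proportional to $u^{k-1}(1-u)^\gamma h_\gamma(wu)$. By (A.1), $\log h_\gamma(e^t)$ is concave in $t$, so this family has decreasing likelihood ratio in $w$. As $w\to0$, its mean tends to $k/(n+1)=2k/p$.

(b) Fix $w$ and $k<l$. Put
$$d=l-k,\qquad G_1(y)=(w-y)^{n-l}\mathbf 1_{\{y<w\}},\qquad G_2=h_{n-l}.$$
Let $Y_k\sim P_{k,w}$ and $Y_l\sim P_{l,w}$, and let $V$ be a Beta$(k,d)$ variable independent of $Y_l$. The densities of $Y_l$, $VY_l$ and $Y_k$ are respectively proportional to
$$y^{l-1}G_1G_2,\qquad y^{k-1}I^d(G_1G_2),\qquad y^{k-1}\,I^dG_1\;I^dG_2 .$$
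So the likelihood ratio of $VY_l$ to $Y_k$ is proportional to $\xi(y,y)$, where
$$\xi(y_1,y_2)=\int_0^\infty t^{d-1}\,\frac{G_1(y_1+t)}{I^dG_1(y_1)}\;\frac{G_2(y_2+t)}{I^dG_2(y_2)}\,dt .$$

For fixed $y_2$, this is the mean of a nonincreasing function of $t$, under a distribution which decreases stochastically in $y_1$ by Lemma A.1. Hence $\xi$ is nondecreasing in $y_1$. By the same argument it is nondecreasing in $y_2$. It follows that $Y_k$ is stochastically smaller than $VY_l$.

If $\Phi$ is nondecreasing and convex with $\Phi(0)=0$, then
$$E\Phi(Y_k)\le E\Phi(VY_l)\le EV\cdot E\Phi(Y_l)=\frac kl\,E\Phi(Y_l).$$
Take $\Phi(y)=y$ and $\Phi(y)=y/(w-y)$.

(c) For $\gamma>0$, we have $h_\gamma'=-\gamma h_{\gamma-1}$ almost everywhere. Integration by parts in (3.2) gives, under $P_{k,w}$,
$$k=\gamma\,E[Y\,u_k(Y)],\qquad u_k(y)=\frac1{w-y}+\frac{h_{\gamma-1}(y)}{h_\gamma(y)}.\tag{A.4}$$
In particular, $\gamma\eta_k\le k$. Moreover, $k/(\gamma\phi_k)$ is the mean of $u_k$ under the size-biased version of $P_{k,w}$.

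The function $u_k$ is nondecreasing in $y$, because $h_\gamma$ is log-concave. It is nondecreasing in $k$, because $h_\gamma(y)$ is log-convex in $\gamma$ by Hölder's inequality. Finally, for $k<l$, the likelihood ratio of $P_{l,w}$ to $P_{k,w}$ is proportional to
$$\Big(\frac y{w-y}\Big)^{l-k}\,\frac{h_{n-l}(y)}{h_{n-k}(y)},\tag{A.5}$$
which is nondecreasing by (A.1). The size-biased distributions have the same likelihood ratio. So $k/(\gamma\phi_k)$ is nondecreasing in $k$. $\square$

### A.4. Proof of Lemma 3.3

The substitution $y=wu$ shows that $J_{-1}$, $J_0$, $J_1$ and their derivatives in $k$ are continuous on $\{0<k<n,\ w>0\}$. Also $J_0'=\gamma J_{-1}$ and $J_1'=(\gamma+1)J_0$. Hence $v_k'=\partial\phi_k'/\partial k$, and
$$\phi_k'=\gamma\Big(\frac{J_1J_{-1}}{J_0^2}-1\Big),\qquad1+\eta_k=\frac{wJ_{-1}}{J_0}=\frac w{w-E_QY}.\tag{A.6}$$
The first formula is (3.3). The inequalities (3.4) are the differential forms of Lemma 3.2(b) and (c).

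From (A.6) and $J_1/J_0=w-\phi_k$, we get
$$n\phi_k+w\phi_k'=k\phi_k+\gamma(w-\phi_k)\eta_k .$$
Differentiate in $k$, and use $\gamma\eta_k\le k$, $v_k\ge0$ and $\partial\eta_k/\partial k\ge\eta_k/k$:
$$\begin{aligned}
nv_k+wv_k'&=\phi_k+(k-\gamma\eta_k)v_k+(w-\phi_k)\Big(\gamma\frac{\partial\eta_k}{\partial k}-\eta_k\Big)\\
&\ge\phi_k+\Big(\frac\gamma k-1\Big)(w-\phi_k)\eta_k\\
&\ge\Big(\frac1k-\frac1\gamma\Big)\{k\phi_k+\gamma(w-\phi_k)\eta_k\}.
\end{aligned}$$
This is (3.5).

Now let $k>1$ and $\gamma>1$. The likelihood ratio (A.5) also applies to $Q_{k,w}$, so $E_QY$ is nondecreasing in $k$. By (3.3),
$$\frac{v_k'}{\phi_k'}\ge-\frac1\gamma+\frac\partial{\partial k}\log\operatorname{Var}_QY.\tag{A.7}$$
The distribution $Q_{k,w}$ is the first marginal of a pair $(Y,T)$ with density proportional to
$$y^{k-1}(w-y)^{\gamma-1}t^{\gamma-1}F(y+t).$$
This is an exponential family in $k$, with statistic $\Sigma=\log Y-\log(w-Y)-\log T$. Therefore
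$$\frac\partial{\partial k}\operatorname{Var}_QY=\operatorname{Cov}\big((Y-E_QY)^2,\ \Sigma\big).\tag{A.8}$$
We bound the variances of the two terms.

The variable $Y$ is log-concave. A log-concave variable has kurtosis at most $9$ (Eitan [6, Theorem 4]). So $\operatorname{Var}\{(Y-E_QY)^2\}\le8(\operatorname{Var}_QY)^2$.

For $\Sigma$ we use the Brascamp–Lieb inequality [3]. For a density $e^{-U_0-U_1}$ on a convex domain, with $U_1$ convex and $\nabla^2U_0$ positive definite, it states that
$$\operatorname{Var}\Sigma\le E[\nabla\Sigma\cdot(\nabla^2U_0)^{-1}\nabla\Sigma].$$
Take $U_1=-\log F(y+t)$. The Hessian of $U_0$ is then diagonal, and the integrand is
$$\frac{\{1/y+1/(w-y)\}^2}{(k-1)/y^2+(\gamma-1)/(w-y)^2}+\frac1{\gamma-1}\ \le\ \frac1{k-1}+\frac2{\gamma-1}.$$
The Cauchy–Schwarz inequality in (A.8), together with (A.7), gives (3.6). $\square$

### A.5. Proof of Theorem 5.2

Let $k=n-\gamma$. By Stein's identity,
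$$\Delta_\gamma:=\mathcal R(\theta,\delta_k)-\mathcal R(\theta,\delta^{JS})=E\Big[\frac{(2n-\phi_k(W))^2}W-4\phi_k'(W)\Big].\tag{A.9}$$
By Lemma 3.2(a), the integrand is bounded in absolute value by $p^2/W+4$.

In the normal case $h_\gamma(y)\propto e^{-y/2}$. For $\gamma>0$, (A.4) then reads $2n-\phi_k=2\gamma(1+\eta_k)$. By (A.6) and (3.3),
$$\Delta_\gamma=4\gamma\,E\Big[\frac{\gamma W-\operatorname{Var}_QY}{(W-E_QY)^2}\Big].\tag{A.10}$$
Here $Q$ is the $\chi^2_{2k}$ distribution restricted to $(0,W)$ and weighted by $(W-y)^{\gamma-1}$.

Let $\lambda=\|\theta\|^2$. We consider two regimes.

- (A) $\gamma$ and $c>0$ are fixed, $\lambda=cp$, and $p\to\infty$.
- (B) $p$ is fixed, $\lambda=1/\gamma$, and $\gamma\to0$.

Call a quantity negligible if it is $O(\lambda^{-j})$ for every $j$. In both regimes, the event $|W-p-\lambda|>\lambda^{2/3}$ has negligible probability. Since $EW^{-5/4}$ is bounded, Hölder's inequality shows that its contribution to (A.9) is negligible.

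Outside this event, $(W-y)^{\gamma-1}=\lambda^{\gamma-1}(1+o(1))$ uniformly for $|y-2k|\le\lambda^{2/3}$. For the other values of $y$, the $\chi^2_{2k}$ density is uniformly negligible, while the weight has integral at most $W^\gamma/\gamma$. Hence, uniformly, $W-E_QY\sim\lambda$ and $\operatorname{Var}_QY\sim4k$. Substituting in (A.10),
$$p\,\Delta_\gamma\to\frac{4\gamma\{\gamma(1+c)-2\}}{c^2}\quad\text{in (A)},\qquad\gamma^{-3}\Delta_\gamma\to4(1-4n)\quad\text{in (B)}.\tag{A.11}$$

The distribution $P_{n,W}$ is $\chi^2_{2n}$ conditioned on $Y<W$. Outside the same event, $2n-\phi_n(W)$ and $\phi_n'(W)$ are therefore negligible. So $\Delta_0$ is negligible along either sequence of parameters, and the first limit in (A.11) also holds for $\gamma=0$.

In regime (A),
$$p\,(\Delta_{\gamma_1}-\Delta_{\gamma_2})\to\frac{4(\gamma_1-\gamma_2)\{(\gamma_1+\gamma_2)(1+c)-2\}}{c^2}.$$
If $\gamma_1+\gamma_2<2$, this is negative for small $c$, which proves (a). If $0<\gamma<2$, the first limit in (A.11) is negative for small $c$, which proves (b). The second limit is negative because $n\ge1/2$, so $\Delta_\gamma<\Delta_0$ for small $\gamma$. This proves (c). $\square$
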